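# A Lattice Sieve and Theta Quadrature for Exact Privacy Accounting with Discrete Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The exact privacy profile of the 2020 U.S. Census is determined by tail probabilities of a weighted sum of $m$ discrete Gaussian variables. Su, Su and Wang evaluate these to additive error $\Delta$ by sieving a grid of $N$ quadrature nodes, where $N$ is exponential in the bit length of the weights. We give a deterministic method that achieves relative error $\Delta$ in time $4^d$ times a fixed polynomial in the bit lengths of the input and output. One always has $d\le m$. If every noise scale is at least $\kappa\sqrt{\ln(mN/\Delta)}$ with $\kappa\ge2$, then $d$ is at most the number of distinct weights, and $4^d\le 4N^{2/\log_2\kappa}$ however large $m$ is. Under the Exponential Time Hypothesis, these exponents cannot be improved by more than a constant factor. The method also computes the privacy profile for irrational budgets. For the main Census allocation studied by Su, Su and Wang, we obtain a closed form for the privacy loss distribution with pointwise relative error below $10^{-37}$.

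## 1 Introduction

The U.S. Census Bureau protects its 2020 tabulations by adding independent discrete Gaussian noise to a large collection of counts. Any slack in the privacy analysis is paid for with extra noise, so it is useful to know the privacy level exactly. For this mechanism, both the $(\varepsilon,\delta)$ curve and the $f$-DP curve are determined by the probabilities

$$p=\mathbb P(S>t),\qquad S=\sum_{i=1}^m w_iX_i,\qquad X_i\sim\mathcal N_{\mathbb Z}(0,\sigma_i^2)\ \text{independent}.\tag{1}$$

The integers $w_i$ are the privacy budgets of the queries, with their denominators cleared.

The closest earlier work is that of Su, Su and Wang [1]. Their main theorem approximates (1) to additive error $\Delta$ by a trapezoidal rule with $N\approx 2\sqrt{2V\ln(8/\Delta)}$ nodes, where $V=\sum_i w_i^2\sigma_i^2$. A sieve then discards the nodes at which the characteristic function is tiny. This works very well on the Census data, but the theorem does not bound the number of surviving nodes. That number can be proportional to $N$, and hence to the common denominator of the budgets (Section 3). Those authors ask for a construction of the sieve by lattice reduction, and for an extension to irrational budgets.

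Other approaches have their own exponential costs. The running time bounds of general numerical accountants [2, 3, 4] and of approximate knapsack counting [5] are polynomial in the inverse error, so they are exponential in the number of digits requested. One can instead approximate the Gaussian weight by a polynomial and apply weighted lattice-point counting [6, 7]. This takes polynomial time for each fixed $m$, but the degree of the polynomial grows with $m$. Elkies and Kieffer [8] evaluate $n$-dimensional theta series on reduced input in time $2^{O(n\log^2n)}$ times a quasi-linear function of the precision. Those series run over a whole lattice, whereas (1) is a sum over a half-space in high dimension.

### 1.1 Contributions

Theorem 8 computes (1) with relative error $\Delta$. Let $R\asymp\sqrt{\log(mN/\Delta)}$ be the radius defined in (6). Up to a polynomial of absolute degree in the bit lengths, the costs are as follows.

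| Method | Hypothesis | Error | Cost |
|---|---|---|---|
| Su, Su and Wang [1] | none | additive | $N$ |
| Theorem 8 | none | relative | $4^m$ |
| Theorem 8 | all $\sigma_i\ge2R$, with $r$ distinct weights | relative | $4^r$ |
| Theorem 8 | all $\sigma_i\ge\kappa R$, with $\kappa\ge 2$ | relative | $N^{2/\log_2\kappa}$ |

In the middle two rows, the dependence on $N$ falls from linear to polylogarithmic. In the last row it is $N^{o(1)}$ as $\kappa\to\infty$, for any number of queries. The method has three ingredients.

**Dimension reduction via a lattice sieve.** We keep track of a lattice containing all important frequencies, without listing them. A determinant argument bounds its rank. It follows that $S$ is pointwise close to a linear form in a low-dimensional discrete Gaussian. The projection lemma used here is a standard smoothing argument from lattice cryptography [9, 10]. Our contribution is the sieve and its rank bounds.

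**A half-space as a short sum of theta constants.** A trapezoidal rule on a logarithmic scale writes the step function as a combination of polylogarithmically many Gaussians. This device is familiar from exponential-sum approximation [11]. Here it turns (1) into a short sum of complete theta series.

**Theta constants in single-exponential time.** Following Elkies and Kieffer [8], we run the classical duplication formula downward from a large multiple of the quadratic form. The same identity underlies the sampler of [12]. We show that, for real forms, the iteration can be started from one Voronoi cell computation [13]. The cost is then $4^n$ times a polynomial.

We also prove conditional lower bounds (Theorem 11). One of them shows that some hypothesis on the dimension or the noise is needed to beat $N$ by a power.

### 1.2 Organization of the Paper

Section 2 collects background, and Section 3 states the computational problem. Section 4 builds the method in four steps and ends with the main theorem. Section 5 treats irrational budgets and the Census allocation. Section 6 gives the lower bounds. Proofs are in the Supplementary Materials.

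## 2 Preliminaries

### 2.1 Discrete Gaussian distributions

For a positive definite $n\times n$ matrix $\Gamma$, let $\mathcal N_{\mathbb Z^n}(\Gamma)$ be the law on $\mathbb Z^n$ with mass proportional to $\exp(-y^{T}\Gamma^{-1}y/2)$. The case $n=1$ is written $\mathcal N_{\mathbb Z}(0,\sigma^2)$. By Poisson summation, shifting a lattice cannot increase its Gaussian mass. Completing the square therefore gives $\mathbb Ee^{\xi^TY}\le e^{\xi^T\Gamma\xi/2}$ for $Y\sim\mathcal N_{\mathbb Z^n}(\Gamma)$. Letting $\xi\to0$ yields the standard bound

$$\mathbb E\,YY^T\preceq\Gamma.\tag{2}$$

We write $Z\approx_\eta Z'$ if $e^{-\eta}\mathbb P(Z'=z)\le\mathbb P(Z=z)\le e^{\eta}\mathbb P(Z'=z)$ for all $z$. This relation is preserved by applying a function and by adjoining an independent variable. The parameters $\eta$ add along a chain.

### 2.2 Lattices and quadrature

For a positive definite quadratic form $Q$ on $\mathbb Z^n$ and a class $c\in(\mathbb Z/2)^n$, put

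$$\theta_c(Q)=\sum_{x\equiv c\ (\mathrm{mod}\ 2)}e^{-Q(x)},\qquad \nu(c)=\min_{x\equiv c\ (\mathrm{mod}\ 2)}Q(x).$$

The $\theta_c$ are the *theta constants* of $Q$, and the $\nu(c)$ are its vonorms in the sense of Conway and Sloane [14]. A vector $x\ne0$ is *Voronoi relevant* if $\pm x$ are the only minimizers of $Q$ in its class.

**Lemma 1** (Micciancio and Voulgaris [13]). *For a rational lattice of rank $n$, all Voronoi relevant vectors, and in particular a shortest nonzero vector, can be found deterministically in time $4^n$ times a polynomial in the input length.*

The lemma applies to any rational form $Q$. Indeed, $Q$ is a positive rational combination of squares of rational linear forms. The binary expansion of $ab$ writes each coefficient $a/b=ab/b^2$ as a short sum of rational squares.

**Lemma 2** (Theorem 5.1 in [15]). *Let $G$ be analytic in the strip $|\operatorname{Im}y|<a$ and tend to zero uniformly at infinity there. Suppose that the integral of $|G|$ along each horizontal line in the strip is at most $M$. Then, for $h>0$,*

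$$\Big|h\sum_{j\in\mathbb Z}G(jh)-\int_{\mathbb R}G\Big|\le\frac{2M}{e^{2\pi a/h}-1}.$$

### 2.3 Notation

We write $\|k\|_\Gamma^2=k^T\Gamma k$, and $\operatorname{dist}_\Gamma$ for the associated distance. The Euclidean norm is $|\cdot|$. The matrix $\Sigma$ is $\operatorname{diag}(\sigma_i^2)$, restricted to the coordinates under discussion. Running times count bit operations, and "poly" denotes a polynomial of absolute degree.

## 3 Privacy Accounting Formulation

Consider $m$ queries of sensitivity one, with budgets $\rho_i$ and noise parameters $\sigma_i^2=1/\rho_i$. The privacy loss at $x\in\mathbb Z^m$ is $\lambda(x)=\sum_i\rho_i(x_i-\frac12)$. The privacy profile [1, 16] is

$$\delta(\varepsilon)=\mathbb E\big(e^{\lambda(X)}-e^\varepsilon\big)_+=\mathbb E\big(1-e^{\varepsilon-\lambda(X+\mathbf 1)}\big)_+ .\tag{3}$$

If $\rho_i=\gamma w_i$ with positive integers $w_i$, and $W=\sum_iw_i$, this becomes

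$$\delta(\varepsilon)=\mathbb P(S>\varepsilon/\gamma-W/2)-e^\varepsilon\,\mathbb P(S>\varepsilon/\gamma+W/2).\tag{4}$$

We call such inputs *privacy instances*.

We solve (1) for arbitrary nonzero integers $w_i$, rational $\sigma_i^2>0$, integer $t$, and rational $\Delta\in(0,\frac12]$. In the notation of [1], $w_i=a_iL$ and $t=\lfloor t_0L\rfloor$. Set

$$V=\sum_iw_i^2\sigma_i^2,\qquad N_0=\lceil\sqrt V\rceil+1,\tag{5}$$

$$R^2=\tfrac14\lceil\log_2(mN_0/\Delta)\rceil.\tag{6}$$

The grid of [1] has $N\ge N_0$ nodes. Its sieve cannot remove the linear dependence on $N$ in general. To see this, note that the average of $\mathbb Ee^{\mathrm i\zeta S}$ over the grid is $\mathbb P(N\mid S)\ge\mathbb P(X=0)$. Every discarded value has modulus below $\Delta$, so at least $(\mathbb P(X=0)-\Delta)N$ nodes survive.

## 4 Method

Fix a rational $\kappa\ge2$. Let $m_0$ be the number of indices with $\sigma_i<\kappa R$, and list these indices last. Let $r$ be the number of distinct weights among the other indices. Define

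$$d=m_0+\min\Big\{r,\ 1+\frac{\log N_0}{\log\kappa}\Big\}\le m.\tag{7}$$

Let $\beta$ be the total bit length of the $w_i$, the $\sigma_i^2$, $t$, $\Delta$ and $\kappa$.

**Step 1: Lattice sieve.** This step replaces $X$ by a discrete Gaussian of dimension at most $d$. It uses the following form of the smoothing argument of [9, 10].

**Lemma 3.** *Let $Y\sim\mathcal N_{\mathbb Z^n}(\Gamma)$, and let $E\subseteq\mathbb R^n$ be a rational subspace of dimension $n'\ge1$. Let the rows of $K$ be a basis of $E\cap\mathbb Z^n$, and put $\Gamma'=K\Gamma K^T$. Then there is a constant $C>0$ such that, for all $z\in\mathbb Z^{n'}$,*

$$\mathbb P(KY=z)=Ce^{-z^T\Gamma'^{-1}z/2}\sum_{k\in\mathbb Z^n/(E\cap\mathbb Z^n)}e^{-2\pi^2\operatorname{dist}_\Gamma(k,E)^2}\cos\big(2\pi z^T\Gamma'^{-1}K\Gamma k\big).\tag{8}$$

*Suppose also that $\operatorname{dist}_\Gamma(k,E)\ge a$ for all $k\in\mathbb Z^n\setminus E$, and that $\eta:=5^{n-n'}e^{-2\pi^2a^2}\le\frac14$. Then $KY\approx_{6\eta}\mathcal N_{\mathbb Z^{n'}}(\Gamma')$.*

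We therefore want a small subspace that contains $w$ and has no other integer vectors near it. Searching in $\mathbb Z^m$ would be too expensive, so we add one coordinate at a time.

> **Algorithm 1 (lattice sieve).** Set $E_0=\{0\}$. For $i=1,\dots,m-m_0$:
>
> 1. Set $F=E_{i-1}\oplus\mathbb R\subseteq\mathbb R^i$ and $E=\mathbb R\cdot(w_1,\dots,w_i)\subseteq F$.
> 2. While some $k\in F\cap\mathbb Z^i$ has $0<\operatorname{dist}_\Sigma(k,E)\le R$, replace $E$ by $E+\mathbb Rk$.
> 3. Set $E_i=E$, and let the rows of $K_i$ be a basis of $E_i\cap\mathbb Z^i$.
>
> Output $K=K_{m-m_0}\oplus I_{m_0}$, the matrix $\Gamma=K\Sigma K^T$, and the integer vector $u$ with $K^Tu=w$.

**Proposition 4.** *Algorithm 1 runs in time $4^d\operatorname{poly}(\beta)$. Its output has polynomial bit length and dimension $n\le d$, and $u^T\Gamma u=V$. For $Y\sim\mathcal N_{\mathbb Z^n}(\Gamma)$,*

$$S\approx_{\Delta/4}u^TY.$$

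**Step 2: Trapezoidal rule on a logarithmic scale.** This step approximates the step function by Gaussians. Put

$$g(x)=e^{-(x-1)^2}-e^{-(x+1)^2},\qquad A=\int_0^\infty\frac{g(x)}x\,dx=\frac{2\sqrt\pi}{e}\sum_{j\ge0}\frac1{j!\,(2j+1)}>1 .$$

For an integer $J\ge1$, let $q=1+1/J$ and $h=\ln q$.

**Proposition 5.** *For every real $v$ with $|v|\ge\frac12$,*

$$\Big|\operatorname{sign}(v)-\frac hA\sum_{|j|\le J^2}g(q^jv)\Big|\le22\,|v|\,2^{-J}.$$

**Step 3: Reduction to theta constants.** We apply Proposition 5 with $v=u^TY-t-\frac12$. One extra variable makes each exponent homogeneous. For $(x,x_0)\in\mathbb Z^n\times\mathbb Z$, define the positive definite rational forms

$$Q_0(x)=\tfrac18x^T\Gamma^{-1}x,\qquad Q_j^\pm(x,x_0)=Q_0(x)+\Big(\tfrac{q^j}2\big(u^Tx-(2t+1)x_0\big)\mp x_0\Big)^2+Jx_0^2 .$$

With $c_*=(0,\dots,0,1)$, the quadrature rule is

$$I_J=\frac12+\frac{h\,e^J}{4A\,\theta_0(Q_0)}\sum_{|j|\le J^2}\big(\theta_{c_*}(Q_j^+)-\theta_{c_*}(Q_j^-)\big).\tag{9}$$

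**Proposition 6.** *We have $|\mathbb P(u^TY>t)-I_J|\le11\,(N_0+|t|)\,2^{-J}$.*

**Step 4: Duplication from the Voronoi cell.** It remains to evaluate the theta constants. For a positive vector $v$ indexed by $(\mathbb Z/2)^n$, define

$$\mathcal B(v)_c=\Big(\sum_{c'}v_{c'}\,v_{c+c'}\Big)^{1/2}.$$

**Proposition 7.** *Let $Q$ be a form on $\mathbb Z^n$ with $Q(x)\ge\mu|x|^2$, where $0<\mu\le1$. For an integer $\ell\ge\ln(4n)$, put $v_c=\exp(-2^\ell\nu(c))$. Then*

$$0\le\theta_c(Q)-(\mathcal B^\ell v)_c\le3n\ell\,(3/\mu)^{n+1}\,2^{-\ell}\qquad\text{for all }c.$$

*For rational $Q$, all the $\theta_c(Q)$ can be computed deterministically to additive error $2^{-b}$ in time $4^n$ times a polynomial in $b$ and the bit length of $Q$.*

The four steps combine into the main theorem.

**Theorem 8.** *Let $p=\mathbb P(S>t)$, let $b\ge0$ be an integer, and let $d$ be given by (7). A deterministic algorithm returns a rational $\hat p$ with*

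$$|\hat p-p|\le\Delta\cdot\max\{p,\,2^{-b}\}$$

*in time $4^d\operatorname{poly}(\beta,b)$. It evaluates (9) with $J=O\big(b+\log((N_0+|t|)/\Delta)\big)$. In particular, the factor $4^d$ is at most*

1. *$4^m$ on every input;*
2. *$4^r$ if all $\sigma_i\ge2R$ and there are $r$ distinct weights (take $\kappa=2$);*
3. *$4N_0^{2/\log_2\kappa}$ if all $\sigma_i\ge\kappa R$.*

The case $b=0$ is the additive guarantee of [1]. For $p\ge2^{-b}$ the error is relative. Since $d$ depends on neither $b$ nor $t$, moving farther into the tail affects only the polynomial factor.

## 5 Results

### 5.1 Irrational budgets

Real budgets can be rounded to a denominator of order $1/\Delta$. This would make the grid of [1] of order $1/\Delta$ as well. With Theorem 8 the rounding is cheap.

**Corollary 9.** *Let $M\ge m$ be an integer. Let $\rho_1,\dots,\rho_m\in[1/M,M]$ be real budgets, given by their binary expansions, and let $\varepsilon\ge0$ be rational. Then $\delta(\varepsilon)$ can be computed deterministically to additive error $\Delta$ in time $4^m\Pi$. Here $\Pi$ is polynomial in $m$, $\log M$, $\varepsilon$ and the bit lengths of $\varepsilon,\Delta,\kappa$. If $1/\rho_i\ge\kappa^2\log_2(4M/\Delta)$ for all $i$, then the time is at most*

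$$(M^3/\Delta)^{2/\log_2\kappa}\,\Pi .$$

For example, take any real budgets in $[m^{-2},m^{-1}]$ and any $\Delta\ge2^{-\sqrt m}$. For large $m$ we may take $\kappa=\lfloor m^{1/5}\rfloor$, which gives time $\Delta^{-O(1/\log m)}\Pi$. This is polynomial in $m$ even when $\Delta$ is of order $m^{-\log m}$.

### 5.2 The Census allocation

The main example of [1] composes two copies of the allocation in Table 1 of that paper. With $w_i=10^4\rho_i$ and $\sigma_i^2=10^4/w_i$, its 160 weights are:

| weight | 11 | 73 | 292 | 310 | 430 | 478 | 868 | 999 | 1240 | 1912 | 3472 | 3996 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| copies | 20 | 18 | 2 | 16 | 20 | 36 | 16 | 18 | 4 | 4 | 4 | 2 |

Thus $W=99244$ and $V=10^4W$. The general radius (6) is too conservative for this instance. However, the projections of Step 1 can be chosen by hand.

**Proposition 10.** *Let*

$$\alpha=2e^{-2\pi^2\cdot10^4(1/3996-1/W)}+4e^{-2\pi^2\cdot10^4(1/3472-1/W)}\approx5.2\times10^{-21}.$$

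*For every integer $s$,*

$$\mathbb P(S=s)=\frac{e^{-s^2/(2V)}}{\sqrt{2\pi V}}\cdot\frac{1+2\alpha\cos(2\pi s/W)}{1+2\alpha e^{-2\pi^2\cdot10^4/W}}\,(1+\xi_s),\qquad|\xi_s|<10^{-37}.$$

Summing over $s$ gives every tail probability with the same relative error, however small that probability is. For this instance, [1] obtains additive error $10^{-35}$ by numerical quadrature.

## 6 Limits on Further Acceleration

Murtagh and Vadhan [17] proved that optimal composition of general $(\varepsilon_i,\delta_i)$ guarantees is #P-hard. The next theorem gives quantitative hardness for the discrete Gaussian mechanism itself. ETH and SETH denote the Exponential Time Hypothesis and its strong form.

**Theorem 11.** *Consider deterministic algorithms that compute (1) to additive error $\Delta$ on privacy instances.*

*(a) Restrict to instances with $\sum_i\rho_i\le1$ and $\kappa_*:=\min_i\sigma_i/R\ge2$. The problem is #P-hard. Under ETH there is $c>0$ such that it cannot be solved in time*

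$$\max\{2^{cm},\,N_0^{c/\log_2\kappa_*}\}\cdot\operatorname{poly}(\beta).$$

*Both statements also hold for computing $\delta(\varepsilon)$.*

*(b) Under SETH, for every $c>0$, no algorithm solves all privacy instances in time $N_0^{1-c}\operatorname{poly}(\beta)$.*

Since $r\le m$, part (a) applies to all three bounds in Theorem 8. Its hard instances can have noise scale anywhere between $m^2$ and $2^{m/4}$. Part (b) shows that the noise hypothesis in the third bound cannot simply be dropped.

## 7 Discussion

The cost of exact accounting is governed by the dimension that remains after the lattice sieve. When this dimension is small, fine budgets and high precision cost only a polynomial factor.

Our results are complexity bounds and explicit estimates, and we report no implementation. The polynomial factors are not optimized. When $N$ is moderate and many queries have small variance, the method of [1] remains preferable. Two questions are left open: whether the base $4$ can be lowered, and what the correct exponent of $N_0$ is for bounded $\kappa$.

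---

# Supplementary Materials

## A Proofs for Section 4

### A.1 Proof of Lemma 3

Poisson summation gives $\mathbb Ee^{2\pi\mathrm i\xi^TY}=C_0\sum_{k\in\mathbb Z^n}e^{-2\pi^2\|\xi-k\|_\Gamma^2}$ with $C_0>0$. Put $\xi=K^Tx$, apply Fourier inversion over $x\in[0,1]^{n'}$, and unfold the sum over $K^T\mathbb Z^{n'}=E\cap\mathbb Z^n$. This gives

$$\mathbb P(KY=z)=C_0\sum_{k\in\mathbb Z^n/(E\cap\mathbb Z^n)}\int_{\mathbb R^{n'}}e^{-2\pi\mathrm ix^Tz}\,e^{-2\pi^2\|K^Tx-k\|_\Gamma^2}\,dx .$$

By Pythagoras,

$$\|K^Tx-k\|_\Gamma^2=\|x-\Gamma'^{-1}K\Gamma k\|_{\Gamma'}^2+\operatorname{dist}_\Gamma(k,E)^2.$$

Evaluating the Gaussian integral and taking real parts proves (8).

The classes $k$ correspond bijectively to the points of the projection of $\mathbb Z^n$ orthogonal to $E$. This is a lattice of rank $n-n'$ with minimum distance at least $a$. By packing balls of radius $a/2$, it has at most $(2j+3)^{n-n'}\le5^{j(n-n')}$ points with norm in $[ja,(j+1)a)$, for each $j\ge1$.

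The nonzero classes therefore contribute at most $\sum_{j\ge1}\eta^j\le2\eta$ in absolute value to the sum in (8). The zero class contributes $1$. After normalization, the logarithm of the ratio of the two mass functions has absolute value at most $\ln\frac{1+2\eta}{1-2\eta}\le6\eta$. ∎

### A.2 Proof of Proposition 4

**Rank.** Consider any subspace $E$ that occurs in round $i$, and let $e=\dim E$. It is spanned by $(w_1,\dots,w_i)$ and $e-1$ further integer vectors, each within distance $R$ of the span of its predecessors. Let $H$ be the matrix with these rows.

Gram–Schmidt gives $\det(H\Sigma H^T)\le VR^{2(e-1)}$. Since $H$ has a nonzero integer $e\times e$ minor, Cauchy–Binet gives $\det(H\Sigma H^T)\ge(\kappa R)^{2e}$. By (6) we have $R^2\ge\frac12$, so $\kappa R>1$. Hence

$$\kappa^{e-1}\le\frac{\sqrt V}{\kappa R}\le N_0,\qquad\text{that is,}\qquad e\le1+\frac{\log N_0}{\log\kappa}.$$

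Next let $U=\{y\in\mathbb R^i:y_j=y_l\text{ whenever }w_j=w_l\}$. An integer vector outside $U$ has two such coordinates that differ by at least $1$. Its squared distance from $U$ is thus at least $(\kappa R)^2/2>R^2$. The subspace $E$ starts inside $U$, so it stays there, and $e\le r$. Together these bounds give $n\le d$.

**Distribution.** We show by induction on $i$ that $K_i(X_1,\dots,X_i)^T$ is $\approx_{i\Delta/(4m)}$ the discrete Gaussian with matrix $K_i\Sigma K_i^T$.

The rows of $B=K_{i-1}\oplus(1)$ form a basis of $F\cap\mathbb Z^i$. By induction and independence, $B(X_1,\dots,X_i)^T$ is $\approx_{(i-1)\Delta/(4m)}$ the discrete Gaussian with matrix $B\Sigma B^T$. The map $k\mapsto B^Tk$ is an isometry from the integer lattice with norm $\|\cdot\|_{B\Sigma B^T}$ onto $F\cap\mathbb Z^i$ with norm $\|\cdot\|_\Sigma$.

Write $K_i=K'B$. By the stopping rule, Lemma 3 applies to $K'$ with $a=R$. The codimension is $\dim F-\dim E_i\le\dim E_{i-1}\le1+\log_2N_0$. Also, (6) gives $e^{-2\pi^2R^2}\le(\Delta/(mN_0))^7$. Since $N_0\ge2$ and $\Delta\le\frac12$,

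$$6\eta\le30N_0^3\Big(\frac{\Delta}{mN_0}\Big)^7\le\frac{\Delta}{4m}.$$

This completes the induction. Adjoining the last $m_0$ coordinates gives $KX\approx_{\Delta/4}Y$. Finally, $S=u^TKX$ and $u^T\Gamma u=w^T\Sigma w=V$.

**Time.** Each test in the while loop is a shortest vector problem in the projection of $F\cap\mathbb Z^i$ orthogonal to $E$. This lattice has rank at most $d$. Its rational Gram matrix, and a lift of the vector found, are obtained by polynomial-time integer linear algebra. There are at most $m^2$ tests, and Lemma 1 solves each of them.

To control bit lengths, store $E\cap\mathbb Z^i$ by a Euclidean LLL-reduced basis after each update. All the $\sigma_j$ involved exceed $1$, so the Euclidean covolume of this lattice is at most $\sqrt VR^{e-1}$. The product of the lengths of the basis vectors is at most $2^{e^2}$ times the covolume, and each length is at least $1$. All stored numbers therefore have bit length bounded by one polynomial in $\beta$. ∎

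### A.3 Proof of Proposition 5

We have $g(z)=2e^{-1-z^2}\sinh2z$. Integrating the power series of $\sinh$ term by term gives the stated value of $A$. Since $g$ is odd, we may assume $v>0$. The function $G(y)=g(ve^y)$ is entire and has integral $A$ over $\mathbb R$.

If $|\arg z|\le\pi/6$, then $\operatorname{Re}z^2\ge|z|^2/2$ and $|\sinh2z|\le2|z|e^{2|z|}$. Hence

$$|g(z)|\le4e\,|z|\,e^{-(|z|-2)^2/2}.$$

So Lemma 2 applies with $a=\pi/6$ and $M=4e\sqrt{2\pi}<28$. As $h\le1/J$,

$$\Big|h\sum_{j\in\mathbb Z}g(q^jv)-A\Big|\le\frac{56}{e^{3J}-1}\le6\cdot2^{-J}\le12v\,2^{-J}.$$

For $x>0$ we have $0\le g(x)\le\min\{2x,2/x\}$, because $|g'|\le2$ and $xe^{-(x-1)^2}\le2$. Moreover, $h\sum_{j>J^2}q^{-j}\le q^{-J^2}\le2^{-J}$. The terms with $|j|>J^2$ therefore contribute at most $(2v+2/v)2^{-J}\le10v\,2^{-J}$. Dividing by $A>1$ finishes the proof. ∎

### A.4 Proof of Proposition 6

Let $v=u^TY-t-\frac12$. Then $|v|\ge\frac12$, and (2) gives $\mathbb E|v|\le\sqrt V+|t|+\frac12$. By Proposition 5,

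$$\Big|\mathbb P(u^TY>t)-\frac12-\frac h{2A}\sum_{|j|\le J^2}\mathbb Eg(q^jv)\Big|\le11\big(\sqrt V+|t|+\tfrac12\big)2^{-J}.$$

The normalizing constant of $Y$ is $\theta_0(Q_0)$. The class $c_*$ consists of the points $(2y,x_0)$ with $x_0$ odd. The terms with $x_0=1$ and $x_0=-1$ have equal sums by symmetry. In the remaining terms, drop the middle square in $Q_j^\pm$. We obtain

$$0\le\frac{e^J\theta_{c_*}(Q_j^\pm)}{2\theta_0(Q_0)}-\mathbb Ee^{-(q^jv\mp1)^2}\le e^J\sum_{l\ge3}e^{-Jl^2}\le2e^{-8J}.\tag{10}$$

Replacing the expectations by these ratios changes the approximation by at most $h(2J^2+1)e^{-8J}\le2^{-J}$. The claim follows from $N_0\ge\sqrt V+1$. ∎

### A.5 Proof of Proposition 7

**Convergence.** The substitution $y=(x+x')/2$, $y'=(x-x')/2$ is a bijection from pairs with $x\equiv x'\equiv c$ to integer pairs with $y+y'\equiv c$. It satisfies $Q(x)+Q(x')=2Q(y)+2Q(y')$. This proves the classical duplication formula

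$$\theta(Q)=\mathcal B\big(\theta(2Q)\big),\qquad\text{where }\theta=(\theta_c)_c .$$

Write $\Theta(Q)=\sum_{x\in\mathbb Z^n}e^{-Q(x)}$. For every $s>0$, the definition of $\nu$ gives the coordinatewise inequalities

$$\theta\big((2^\ell+s)Q\big)/\Theta(sQ)\le v\le\theta(2^\ell Q).$$

The map $\mathcal B$ is monotone and homogeneous of degree one. Applying it $\ell$ times yields

$$\theta\big((1+s2^{-\ell})Q\big)/\Theta(sQ)\le\mathcal B^\ell v\le\theta(Q).$$

By (2), $\sum_xQ(x)e^{-Q(x)}\le\frac n2\Theta(Q)$. Using $1-e^{-a}\le a$, we get

$$0\le\theta_c(Q)-(\mathcal B^\ell v)_c\le\Theta(Q)\big(ns2^{-\ell-1}+\Theta(sQ)-1\big).$$

Take $s=\ell/\mu$. Then $\Theta(sQ)\le(1+4e^{-\ell})^n\le1+8ne^{-\ell}$. Also $\Theta(Q)\le(1+\sqrt{\pi/\mu})^n\le(3/\mu)^n$. The stated error bound follows. With $\mu=\min\{1,1/\operatorname{tr}(Q^{-1})\}$, a polynomially large $\ell$ makes it at most $2^{-b-1}$.

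**Computing $\nu$.** List the relevant vectors by Lemma 1. There are fewer than $2^{n+1}$ of them. Form the Cayley graph of $(\mathbb Z/2)^n$ in which each relevant $x$ gives the generator $x\bmod2$, with length $Q(x)$. We claim that $\nu(c)$ equals the graph distance $D(c)$ from $0$ to $c$.

The parallelogram law gives $\min_\pm Q(x\pm x')\le Q(x)+Q(x')$. So $\nu$ is subadditive, and $\nu\le D$.

For the converse, use induction on the value of $\nu(c)$. The claim is clear if $c=0$ or if $c$ contains a relevant vector. Otherwise $c$ has minimizers $x$ and $x'\ne\pm x$. The integer vectors $y=(x+x')/2$ and $y'=(x-x')/2$ are nonzero, their classes sum to $c$, and $Q(y)+Q(y')=\nu(c)$. Both classes thus have smaller $\nu$, and induction gives $D(c)\le Q(y)+Q(y')=\nu(c)$.

Dijkstra's algorithm now finds all the $\nu(c)$ in $O(4^n)$ arithmetic operations.

**Rounding.** Use binary floating point with $P$-bit mantissas. The entries of the iterates lie between $\exp(-2^\ell\max_c\nu(c))$ and $(3/\mu)^n$, so the exponents have polynomially many bits. The initial values are computed in polynomial time by splitting $2^\ell\nu(c)/\ln2$ into integer and fractional parts.

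One application of $\mathcal B$ uses $O(4^n)$ operations on positive numbers, and it incurs a multiplicative error $\exp(O(2^{n-P}))$. By monotonicity and homogeneity, later applications do not amplify this error. The total is $\exp(O(\ell2^{n-P}))$, so a polynomially large $P$ suffices. ∎

### A.6 Proof of Theorem 8

By Proposition 4,

$$|\mathbb P(u^TY>t)-p|\le(e^{\Delta/4}-1)\,p\le\Delta p/2.$$

Let $J$ be the least positive integer with $11(N_0+|t|)2^{-J}\le\Delta2^{-b}/4$. Proposition 6 gives $|\mathbb P(u^TY>t)-I_J|\le\Delta2^{-b}/4$.

Formula (9) involves $4J^2+3$ forms. Each has dimension at most $d+1$ and bit length $\operatorname{poly}(\beta,b)$. We have $\theta_0(Q_0)\ge1$, and the ratios in (10) are at most $2$. Computing the theta constants, $A$, $h$ and $e^J$ to $O(J)$ bits after the binary point therefore determines $I_J$ to within $\Delta2^{-b}/4$. By Proposition 7, this takes time $4^d\operatorname{poly}(\beta,b)$.

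The three errors sum to at most $\Delta\max\{p,2^{-b}\}$. Statements 1–3 follow from (7). ∎

## B Proofs for Section 5

### B.1 Proof of Corollary 9

By (3), $\delta(\varepsilon)=\mathbb E\,\psi\big(\sum_i\rho_i(X_i+\frac12)\big)$, where $\psi(x)=(1-e^{\varepsilon-x})_+$. The function $\psi$ is $1$-Lipschitz and takes values in $[0,1]$.

The derivative of $\mathbb P(X_i=x)$ with respect to $\rho_i$ is $\frac12(\mathbb EX_i^2-x^2)\,\mathbb P(X_i=x)$. By (2), its $\ell_1$ norm is at most $1/\rho_i$. Also $\mathbb E|X_i+\frac12|\le\rho_i^{-1/2}+\frac12$. Hence $\delta(\varepsilon)$ is $5M$-Lipschitz in each budget on the region $\rho_i\ge1/(2M)$.

Put $D=\lceil20M^2/\Delta\rceil$, and choose integers $w_i$ with $\rho_i-2/D\le w_i/D\le\rho_i$. Replacing every $\rho_i$ by $w_i/D$ changes $\delta(\varepsilon)$ by at most $10M^2/D\le\Delta/2$. It does not decrease any $\sigma_i$. The rounded instance has $V\le D^2M^2$, so $N_0\le21M^3/\Delta$.

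Apply Theorem 8 to the two probabilities in (4), with tolerance $\Delta/8$ and $b=\lceil2\varepsilon\rceil$. Both terms of (4) are at most $1$, and $e^\varepsilon2^{-b}\le1$. The resulting error is at most $\Delta/4$, which leaves $\Delta/4$ for rounding $e^\varepsilon$.

For these parameters,

$$R^2\le\tfrac14\big(1+\log_2(168M^4/\Delta^2)\big)\le\log_2(4M/\Delta).$$

The two time bounds now follow from statements 1 and 3 of Theorem 8. ∎

### B.2 Proof of Proposition 10

We use Lemma 3 with $K$ a primitive row vector. Call the projection *admissible* if $\ker K$ is spanned by at most two integer vectors $x$ with $x^T\Gamma^{-1}x\le\frac15$.

In that case, every integer vector $k\notin E$ has $|k^Tx|\ge1$ for one of these $x$. Cauchy–Schwarz then gives $\operatorname{dist}_\Gamma(k,E)\ge\sqrt5$. An admissible projection therefore costs at most $150e^{-10\pi^2}<3\times10^{-41}$ in the relation $\approx$. We make three kinds of admissible projections.

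**Equal weights.** For each $w\in\{11,73,430\}$, add up the variables of weight $w$ one at a time. Here $K=(1,1)$ and $x=(1,-1)$, so $x^T\Gamma^{-1}x\le2w/10^4\le0.086$. The three sums are approximated by a discrete Gaussian with

$$\Gamma^{-1}=10^{-4}\operatorname{diag}(11/20,\ 73/18,\ 430/20).$$

**The first three groups.** Take $K=(11,73,430)$. Its kernel is spanned by $(14,-8,1)$ and $(45,5,-2)$. For these vectors, $x^T\Gamma^{-1}x$ is below $0.04$ and $0.14$ respectively. The weighted partial sum is thus approximated by $\mathcal N_{\mathbb Z}(0,10^4W')$, where $W'=10134$ is the total weight used so far.

**The other weights up to 1912.** Add these in increasing order, with $K=(1,w)$ and $x=(w,-1)$. Each step replaces $W'$ by $W'+w$, and it has

$$x^T\Gamma^{-1}x=10^{-4}(w^2/W'+w).$$

For $w\le1240$ this is below $0.14$. For $w=1912$ we have $W'\ge69716$, and it is below $0.197$.

At most 153 projections have been made, at a total cost below $5\times10^{-39}$. Six variables remain, with weights $3472$ and $3996$. Relabel them $1,\dots,6$, and apply the exact formula (8) with $K=(1,w_1,\dots,w_6)$, for which $\Gamma'=V$. The classes are represented by $(0,k)$ with $k\in\mathbb Z^6$. The sum in (8) becomes

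$$\sum_{k\in\mathbb Z^6}e^{-2\pi^2D(k)}\cos\Big(\frac{2\pi s}{W}\sum_ik_i\Big),\qquad D(k)=\sum_i\sigma_i^2k_i^2-\frac{10^4}{W}\Big(\sum_ik_i\Big)^2 .$$

Here $\sigma_i^2>2.5025$ and $10^4/W<0.1008$. We split the sum according to $|k|^2$.

- The terms with $|k|^2\le1$ give exactly $1+2\alpha\cos(2\pi s/W)$.
- The 60 terms with $|k|^2=2$ have $D(k)>4.6$. They contribute less than $2.3\times10^{-38}$ in absolute value.
- For $j\ge3$, there are at most $13^j$ terms with $|k|^2=j$, and they have $D(k)>1.89j$. Together these contribute less than $10^{-44}$.

Finally, Poisson summation gives

$$\sum_{s\in\mathbb Z}e^{-s^2/(2V)}\big(1+2\alpha\cos(2\pi s/W)\big)=\sqrt{2\pi V}\,\big(1+2\alpha e^{-2\pi^2\cdot10^4/W}\big)$$

up to a relative error far below $10^{-100}$. The truncation error enters once at $s$ and once in the normalization. Hence $|\xi_s|<5\times10^{-39}+6\times10^{-38}<10^{-37}$. ∎

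## C Proof of Theorem 11

Write $Z=\prod_i\sum_{x\in\mathbb Z}e^{-\rho_ix^2/2}$. By Proposition 7 in dimension one, $Z$ can be computed to polynomially many bits in polynomial time. Two tail evaluations give $\mathbb P(S=s)$ to within $2\Delta$.

### C.1 Proof of part (a)

**A linear system.** Start from a 3-CNF formula. For each clause, introduce new Boolean unknowns $a,a'$ and require that the sum of its literals equal $1+a+2a'$. This gives at most $n$ linear equations in $n$ unknowns $z$, where $n$ is linear in the number of variables and clauses. The number $H$ of Boolean solutions equals the number of satisfying assignments.

Computing $H$ is #P-hard. By the sparsification lemma [18], ETH implies that deciding $H>0$ is impossible in time $2^{c_0n}$ for some $c_0>0$.

Let $n$ be large, choose any integer $\sigma\in[n^2,2^n]$, and put $T=n\sigma$. For $x=(z,z',y,y')\in\mathbb Z^{4n}$, add the equations

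$$z_i'=1-z_i,\qquad y_i=1+T(2z_i-1),\qquad y_i'=1-T(2z_i-1).$$

Pad with trivial equations, and write the whole system as $G_j^Tx=h_j$ for $0\le j<4n$. All coefficients and right-hand sides are at most $2T$ in absolute value. Every integer solution satisfies

$$\sum_ix_i=3n,\qquad|x|^2=\big(2T^2+\tfrac12\big)\sum_i(2z_i-1)^2+\tfrac{5n}2 .$$

Solutions with Boolean $z$ therefore have $|x|^2=r_0:=2nT^2+3n$. All other solutions have $|x|^2\ge r_1:=r_0+16T^2$.

**The privacy instance.** Put $m=4n$ and $B=T^3$, and define

$$w=B^{5n}\mathbf 1+\sum_jB^jG_j,\qquad s=3nB^{5n}+\sum_jB^jh_j,\qquad\gamma=\frac1{\sigma^2B^{5n}},\qquad\rho_i=\gamma w_i .$$

Then $|\rho_i\sigma^2-1|\le B^{-n}$, and $\sum_i\rho_i\le1$.

If $|x|^2<r_1$, then $|G_j^Tx-h_j|\le21nT^2<B$ for all $j$. If also $w^Tx=s$, the first nonzero difference $G_j^Tx-h_j$ would have to be divisible by $B$, so all these differences vanish. Thus the solutions of $w^Tx=s$ with $|x|^2<r_1$ are exactly the $H$ solutions with Boolean $z$.

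Put $\omega=e^{-r_0/(2\sigma^2)}=e^{-n^3+o(1)}$. Each of these solutions has weight $e^{-\sum_i\rho_ix_i^2/2}=\omega\,(1+O(n^3B^{-n}))$, and $H\le2^n$.

For $|x|^2\ge r_1$ we have

$$\frac12\sum_i\rho_ix_i^2\ge\Big(1-\frac2n\Big)\frac{r_1}{2\sigma^2}+\frac{|x|^2}{2n\sigma^2}=n^3+6n^2-O(n)+\frac{|x|^2}{2n\sigma^2}.$$

Moreover,

$$Z\le\sum_{x\in\mathbb Z^m}e^{-|x|^2/(2n\sigma^2)}\le(1+\sigma\sqrt{2\pi n})^{4n}\le e^{3n^2}.$$

The points with $|x|^2\ge r_1$ therefore have total weight $o(\omega)$. We conclude that

$$Z\omega^{-1}\,\mathbb P(S=s)=H+o(1).$$

Since $Z\omega^{-1}\le e^{n^3+O(n^2)}$, the tolerance $\Delta=4^{-n^3}$ determines $H$. The instance has polynomial bit length, which proves #P-hardness.

**The exponents.** We have $\log N_0=O(n\log\sigma)$ and $R^2=O(n^3)$. Hence $\kappa_*\ge\sigma^{1/5}\ge2$ for large $n$, and

$$\max\{2^{cm},\,N_0^{c/\log_2\kappa_*}\}=2^{O(cn)}$$

with an absolute implied constant. For small $c$, an algorithm with the stated running time contradicts ETH.

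**The privacy profile.** Put $\varepsilon_j=\gamma(j-W/2)$. The first formula in (3) gives

$$\delta(\varepsilon_j)-\delta(\varepsilon_{j+1})=\big(e^{\varepsilon_{j+1}}-e^{\varepsilon_j}\big)\,\mathbb P(S>j).$$

Since $s=(\frac34+o(1))W$, we have $\varepsilon_j\ge0$ for $j\in\{s-1,s\}$. The factor in parentheses is then at least $\gamma$. Three values of $\delta$ with tolerance $\gamma\Delta/4$ thus give both tails to within $\Delta$. As $\log(1/\gamma)=O(n^2)$, the parameter estimates above are unchanged. ∎

### C.2 Proof of part (b)

By [19], SETH implies the following: for every $c>0$ there is $c'>0$ such that Subset Sum with $m$ items and target $T$ cannot be solved in time $O(T^{1-c}2^{c'm})$.

Take items $v_1,\dots,v_m\in\{1,\dots,T\}$, with $m$ large. Put

$$w_i=2mT+v_i,\qquad\rho_i=w_i/T\ge2m,\qquad s_j=2mTj+T\quad(1\le j\le m).$$

A Boolean vector $x$ satisfies $w^Tx=s_j$ exactly when it selects $j$ items with sum $T$. Let $H_j$ be the number of such vectors. On the hyperplane $w^Tx=s_j$ we have $\sum_i\rho_ix_i=s_j/T$, so

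$$Ze^{s_j/(2T)}\,\mathbb P(S=s_j)=\sum_{w^Tx=s_j}\exp\Big(-\frac12\sum_i\rho_ix_i(x_i-1)\Big).$$

Each Boolean vector in this sum contributes $1$. All non-Boolean vectors together contribute at most $(2+4e^{-2m})^m-2^m=o(1)$. The right side is therefore $H_j+o(1)$.

Since $Z=O(1)$ and $s_j/(2T)\le m^2+\frac12$, the tolerance $\Delta=4^{-m^2}$ determines every $H_j$. Finally, $V=T\sum_iw_i\le3m^2T^2$, so $N_0=O(mT)$. An algorithm running in time $N_0^{1-c}\operatorname{poly}(\beta)$ would thus solve Subset Sum in time $T^{1-c}\operatorname{poly}(m,\log T)$, contradicting SETH. ∎
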